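\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\geff}{\gamma^{\mathsf{eff}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Integrated Convergence Bound for\\ Serverless Semi-Decentralized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the integrated convergence theorem of Wang, Chiang, and Poor for serverless semi-decentralized federated learning (SSD-FL). It bounds the gradients of an effective loss over a cycle of $\tau_a$ training steps and $\tau_r$ mixing steps. We replace their descent analysis by one linear recursion with bounded input. For every $\tau_a\ge1$ and $\tau_r\ge2$, this proves their inequality on every sample path, with its stated constants and without its variance term or spectral-gap factor. The theorem cannot be proved in its full literal form, because that form is false. It needs four conventions that its authors use implicitly, among them that the gradient bound covers sampled gradients. Even with these it fails for $\tau_r=1$ when devices use momentum. For that case we give a counterexample and prove the bound up to absolute constants.
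\end{abstract}

\section{Introduction}

Decentralized federated learning (FL) trains a machine learning (ML) model through device-to-device communication alone. In SSD-FL, introduced by Wang, Chiang, and Poor~\cite{wcp}, devices alternate between training within clusters and averaging across the whole network. Each device may run plain, proximal, or momentum stochastic gradient descent (SGD). The main theoretical result, \cite[Thm.~2]{wcp}, bounds the squared gradients of an effective loss, summed over one such cycle.

The argument in~\cite{wcp} passes through an approximate smoothness estimate, a descent inequality, an intra-cluster convergence theorem, a consensus lemma, and a recursion across the two regimes. We avoid this chain. Apart from the local losses, whose gradients are bounded, the effective loss is quadratic. Its gradient therefore follows a linear recursion. The matrix of this recursion has norm at most one, and its input is bounded uniformly in the momentum parameters.

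\subsection{Outline and Summary of Contributions}

Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:model} gives the model and the inequality to be proved. Sec.~\ref{sec:theory} states our results and Sec.~\ref{sec:conclusion} concludes. The complete proof occupies Appendices~\ref{app:grad}--\ref{app:main}, and the remaining appendices contain counterexamples. No result of~\cite{wcp} is used. Our contributions are the following.

\begin{itemize}
\item \textbf{One recursion for both regimes:} We bound the gradient sum for all $\tau_a,\tau_r\ge1$ without using smoothness of the local losses, unbiasedness, a variance bound, or a spectral gap (Theorem~\ref{thm:cycle}).
\item \textbf{The stated constants:} Under conventions (C1)--(C4) below, we obtain a strengthening of \cite[Thm.~2]{wcp} for every $\tau_a\ge1$ and $\tau_r\ge2$ (Theorem~\ref{thm:main}).
\item \textbf{Limits of the statement:} For $\tau_r=1$ the stated inequality is false for every $\tau_a$, and none of the four conventions can simply be dropped (Propositions~\ref{prop:false} and~\ref{prop:conv}).
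\end{itemize}

\section{Related Work}\label{sec:related}

We know of no proof of the integrated bound other than the one offered in~\cite{wcp}. We place our argument relative to analyses of clustered FL and of decentralized gradient methods.

\subsection{Convergence of clustered FL}

Convergence rates are known for clusters coordinated by a server~\cite{lin} and for clusters whose heads communicate with each other~\cite{zheng}. The analysis in~\cite{wcp} allows a different optimizer at each device by absorbing the optimizers into the loss. Two steps in \cite[App.~C]{wcp} are not valid in general: one uses $\|z\|\le\|z\|^2$, and another telescopes a loss whose momentum term changes at each iteration. Proposition~\ref{prop:false} shows that momentum affects the conclusion as well as the proof.

\subsection{Tools from decentralized optimization}

Yuan, Ling, and Yin~\cite{yuan} interpret decentralized gradient descent as gradient descent on a loss with a graph penalty. This view was extended to nonconvex losses in~\cite{zeng} and to stochastic gradients in~\cite{jiang}, and it underlies the effective loss of~\cite{wcp}. Momentum is known to amplify the bias of decentralized methods~\cite{decentlam}.

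Treating bounded gradients as the input of a linear averaging system is also classical; see Nedi\'c and Ozdaglar~\cite{nedic} and \cite[Lemma~1]{yuan}. These works are the closest to our proof. They use the idea to bound disagreement between devices. We apply it to the effective gradient, with the proximal terms placed in the system matrix and the increments of the momentum placed in the input.

\section{System Model}\label{sec:model}

We recall the model of~\cite{wcp} in matrix form. As there, each device holds a scalar parameter. Norms are Euclidean for vectors and spectral for matrices.

\subsection{Network model}

A connected network of $N$ devices is partitioned into clusters $s\in\mathcal S$ of sizes $N_s$. Mixing within clusters uses a block diagonal matrix $\tilde A$ with blocks $\tilde A_s$. Mixing across the network uses a matrix $A$. Eigenvalues are listed in decreasing order.

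A global cycle has $\tau_a\ge1$ intra-cluster steps followed by $\tau_r\ge1$ inter-cluster steps, and $\tau_g=\tau_a+\tau_r$. We fix a cycle $k$ and write $x_q\in\mathbb R^N$ for its $q$-th iterate, denoted $\boldsymbol\theta^{k,q}$ in~\cite{wcp}. The starting point $x_0$ is arbitrary.

\subsection{ML model training mechanisms}

Device $i$ has a loss $L_i$, a proximal parameter $\mu_i\in[0,1)$, and a momentum parameter $\rho_i\in[0,1)$. For a learning rate $\eta>0$, put
\[
L(x)=\sum_iL_i(x_i),\qquad M=\operatorname{diag}(\mu_i),\qquad R=\operatorname{diag}(\rho_i),\qquad Q=(I-\tilde A)/\eta .
\]
Let $g_q$ be the vector of sampled gradients at step $q$. The momentum term is $u_q=\sum_{p<q}R^{q-p}g_p$, so $u_0=0$ and $u_{q+1}=R(u_q+g_q)$. The updates are
\begin{equation}\label{eq:update}
x_{q+1}=\begin{cases}\tilde Ax_q-\eta\big(g_q+u_q+M(x_q-x_0)\big),&q<\tau_a,\\ Ax_q,&q\ge\tau_a.\end{cases}
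\end{equation}
The effective global loss is the sum of the effective cluster losses of~\cite{wcp}:
\begin{equation}\label{eq:loss}
\tilde L_q(x)=L(x)+u_q^Tx+\psi(x),\qquad \psi(x)=\tfrac12(x-x_0)^TM(x-x_0)+\tfrac12x^TQx .
\end{equation}
The quantity to be bounded, written $\nabla\tilde L(\boldsymbol\theta^{k,q})$ in~\cite{wcp}, is
\[
G_q=\nabla\tilde L_q(x_q)=\nabla L(x_q)+u_q+M(x_q-x_0)+Qx_q .
\]

No gradients are drawn for $q\ge\tau_a$, and \cite{wcp} does not specify how the momentum term continues there. We allow these $g_q$ to be any vectors with entries in $[-B,B]$, where $B$ is the gradient bound below. This covers continuing the formula with new gradients, letting the momentum decay ($g_q=0$), and freezing it ($g_q=(I-R)(u_{\tau_a-1}+g_{\tau_a-1})$).

\subsection{Theoretical Background}

The following assumptions are those of~\cite{wcp}.

\begin{assumption}[Smoothness]\label{ass:smooth}
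Each $L_i'$ is $\gamma_i$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded Gradients]\label{ass:bounded}
$|L_i'|\le B$ for every $i$.
\end{assumption}
\begin{assumption}[Mixing Matrices]\label{ass:mix}
$\tilde A$ and $A$ are symmetric and doubly stochastic, with eigenvalues in $(0,1]$.
\end{assumption}
\begin{assumption}[Gradient Variance]\label{ass:var}
At each training step, the sampled effective gradient of cluster $s$ has variance at most $\alpha+\alpha_s\|G_{q,s}\|^2$. Here $\alpha,\alpha_s\ge0$, and $G_{q,s}$ is the block of $G_q$ on cluster $s$.
\end{assumption}

Define
\begin{align*}
\geff&=\max_i\gamma_i+1+\|Q\|,&\Gamma&=\geff+\tau_aB\sqrt N,\\
C_1&=\tfrac12(\tau_a+2\tau_r-2)\eta^2,&C_2&=\tau_a^2B^2N\tau_r(\tau_g-1)^2 .
\end{align*}
Let $\Gamma_s$ be the expression $\Gamma$ formed for cluster $s$ alone. Put $\hat\alpha_s=1+\alpha_s$, $\hat\alpha=\max_s\hat\alpha_s$, and $D=\eta-\hat\alpha\eta^2\Gamma/2$. The claim of \cite[Thm.~2]{wcp} is that $\eta\le\min_s\{1-\lambda_2(\tilde A_s),\,2/(\hat\alpha_s\Gamma_s)\}$ implies
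\begin{equation}\label{eq:claim}
\sum_{q=0}^{\tau_g-1}\|G_q\|^2\le\frac{(2\tau_r-1)\tilde L_0(x_0)+\alpha C_1\sum_s\Gamma_s}{D}
+4(\tau_r-1)\left(\frac{\geff(1-\lambda_N(A))}{1-\lambda_2(A)}\right)^2\|\hat\Delta\|^2+4C_2,
\end{equation}
where $\hat\Delta$ is a consensus gap. We read this claim with four conventions, each taken from the proofs in~\cite{wcp}.

\begin{itemize}
\item[(C1)] The losses $L_i$ are nonnegative. Nonnegativity is used in \cite[App.~C]{wcp}.
\item[(C2)] The bound $B$ covers sampled gradients: $|g_{q,i}|\le B$. This is more than the wording of Assumption~\ref{ass:bounded}, but it is how that assumption is applied in \cite[App.~D]{wcp}.
\item[(C3)] The denominator $D$ is positive, as the comparison of denominators in \cite[App.~F]{wcp} requires.
\item[(C4)] The gap is measured when the inter-cluster regime begins: $\hat\Delta=(\frac1N\one\one^T-I)x_{\tau_a}$. This is the quantity in \cite[Lemma~2]{wcp}, through which $\hat\Delta$ enters their proof.
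\end{itemize}

\section{Theoretical Results}\label{sec:theory}

Unless stated otherwise, Assumptions~\ref{ass:smooth}--\ref{ass:mix}, (C1), (C2), and (C4) are in force. From Assumption~\ref{ass:var} we take only the constants. Our sole condition on the learning rate is
\begin{equation}\label{eq:step}
D_*:=\eta-\tfrac12\eta^2\max_s\hat\alpha_s\Gamma_s>0 .
\end{equation}
Since $D_*\ge D$, this follows from (C3). We write
\[
b=B\sqrt N,\qquad H=M+Q,\qquad W=I-\eta H,\qquad v=Qx_0,\qquad E=\frac{x_0^TQx_0}{2D_*}\le\frac{\tilde L_0(x_0)}{D_*}.
\]
The matrix $H$ is positive semidefinite, and $\|H\|\le1+\|Q\|\le\min\{\geff,\max_s\Gamma_s\}$. Hence \eqref{eq:step} gives
\begin{equation}\label{eq:W}
\eta-\tfrac12\eta^2\|H\|\ge D_*>0\qquad\text{and}\qquad\|W\|\le1 .
\end{equation}

\subsection{Effective loss function properties}

We first compare $G_q$ with $W^qv$, the value it would take during training if all local gradients were zero.

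\begin{proposition}[Effective Gradient Bound]\label{prop:grad}
On every sample path,
\[
\|G_q\|\le(2q+1)b+\begin{cases}\|W^qv\|,&q\le\tau_a,\\ \|W^{\tau_a}v\|+\geff\|\hat\Delta\|,&q>\tau_a.\end{cases}
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:grad}.\end{proof}

The vectors $W^qv$ are controlled by the graph penalty at the start of the cycle.

\begin{lemma}[Unforced Response]\label{lem:free}
We have $\sum_{q\ge0}\|W^qv\|^2\le E$, and $\|W^qv\|^2\le E/4$ for every $q\ge1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:free}.\end{proof}

\subsection{Integrated convergence of SSD-FL}

Squaring and summing gives a bound for every cycle length.

\begin{theorem}[Bound over a Global Cycle]\label{thm:cycle}
For all $\tau_a,\tau_r\ge1$, on every sample path,
\begin{equation}\label{eq:cycle}
\sum_{q=0}^{\tau_g-1}\|G_q\|^2\le(\tau_r+1)E+4(\tau_r-1)(\geff)^2\|\hat\Delta\|^2+\tfrac83\tau_g^3b^2 .
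\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cycle}.\end{proof}

For $\tau_a,\tau_r\ge2$, each term of \eqref{eq:cycle} is at most the corresponding term of \eqref{eq:claim}. For $\tau_a=1$, matching the constant $4C_2$ takes a different choice of weights when squaring.

\begin{theorem}[Integrated Convergence]\label{thm:main}
For all $\tau_a\ge1$ and $\tau_r\ge2$, on every sample path,
\begin{equation}\label{eq:main}
\sum_{q=0}^{\tau_g-1}\|G_q\|^2\le\frac{(2\tau_r-1)\tilde L_0(x_0)}{D_*}+4(\tau_r-1)(\geff)^2\|\hat\Delta\|^2+4C_2 .
\end{equation}
In particular, \eqref{eq:claim} holds for these $\tau_a,\tau_r$ under (C1)--(C4).
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The proof never uses that $g_q$ estimates $\nabla L(x_q)$. The bound therefore holds for biased or clipped samples too. For the same reason it expresses stability of the iteration, and does not by itself imply progress toward a stationary point.

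\begin{remark}\label{rem:variant}
The global loss is introduced in~\cite{wcp} as the sum of the cluster losses, which is \eqref{eq:loss}. Its displayed formula, however, has exact gradients in the momentum term. The two versions agree when momentum devices use exact gradients. In general their gradients differ by at most $2qb$, so Proposition~\ref{prop:grad} holds for the second version with $4q+1$ in place of $2q+1$. The last term of \eqref{eq:cycle} then becomes $\frac23\tau_g(16\tau_g^2-12\tau_g-1)b^2$. For $\tau_r\ge2$ and $\tau_a\ge3$ this is at most $4C_2$, because $\tau_a^2\tau_r\ge\frac{18}5\tau_g$ and the quadratic factor is at most $\frac{108}5(\tau_g-1)^2$ when $\tau_g\ge5$. So \eqref{eq:main} is unchanged. For $\tau_r\ge2$ and $\tau_a\le2$, we obtain the second version only with $36C_2$ in place of $4C_2$.
\end{remark}

\subsection{Limits of the integrated bound}

The restriction $\tau_r\ge2$ in Theorem~\ref{thm:main} is necessary.

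\begin{proposition}[Failure for One Mixing Step]\label{prop:false}
Let $\tau_r=1$. For every $\tau_a\ge1$ and $\rho\in(0,1)$, there is a network with exact gradients and momentum $\rho$ that satisfies all hypotheses of \cite[Thm.~2]{wcp} and (C1)--(C4), but violates \eqref{eq:claim}. For $\tau_a=1$, a violation can occur even in a run that initializes all devices to the same value.
\end{proposition}
\begin{proof}See Appendix~\ref{app:false}.\end{proof}

Theorem~\ref{thm:cycle} supplies the replacement. At $\tau_r=1$, its first term is at most $2\tilde L_0(x_0)/D_*$. The coefficient $2$ agrees with the last display of \cite[App.~F]{wcp}, which has $2\tau_r$ where the theorem has $2\tau_r-1$. The last term of \eqref{eq:cycle} is then at most $4C_2$ for $\tau_a\ge3$, and at most $22C_2$ for $\tau_a\le2$.

\begin{proposition}[Role of the Conventions]\label{prop:conv}
Let $\tau_r=2$. Inequality \eqref{eq:claim} can fail, even in expectation, if any one of (C1)--(C3) is omitted, or if $\hat\Delta$ is measured at $x_0$ instead of as in (C4).
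\end{proposition}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

\begin{remark}
Without momentum, the case $\tau_r=1$ does hold in expectation, by the classical argument used in~\cite{jiang}. Let $R=0$, and replace (C2) by conditional unbiasedness and Assumption~\ref{ass:var}. Then $\tilde L_q=\tilde L_0$ for all $q$. With $\sigma=\frac12\alpha\eta^2\sum_s\Gamma_s$, the descent lemma (recalled in Appendix~\ref{app:main}) applied on each cluster gives
\[
D_*\Ex\|G_q\|^2\le\Ex\tilde L_0(x_q)-\Ex\tilde L_0(x_{q+1})+\sigma\qquad(q<\tau_a).
\]
Summing, and adding \eqref{eq:self} at $x_{\tau_a}$, yields $D_*\sum_{q\le\tau_a}\Ex\|G_q\|^2\le\tilde L_0(x_0)+\tau_a\sigma$, as required. We make no claim without (C2) when $\tau_r\ge2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The integrated bound for SSD-FL follows from a linear recursion for the effective gradient and an energy identity for a quadratic. Under (C1)--(C4), it holds with its stated constants for all networks exactly when $\tau_r\ge2$. For $\tau_r=1$ it holds after a change of absolute constants. A bound that improves from cycle to cycle would have to use the relation between the samples and the losses, which this inequality does not need.

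\appendices

\section{Proof of Proposition~\ref{prop:grad}}\label{app:grad}

\begin{proof}
Let $y_q=G_q-\nabla L(x_q)$, so that $y_0=v$, and let $m_q=(I-R)(u_q+g_q)$. The $i$-th entry of $m_q$ is $(1-\rho_i)\sum_{p\le q}\rho_i^{q-p}g_{p,i}$, which lies in $[-B,B]$. Hence $\|m_q\|\le b$. Since $u_{q+1}-u_q=g_q-m_q$, in both regimes
\begin{equation}\label{eq:rec}
y_{q+1}=y_q+H(x_{q+1}-x_q)+g_q-m_q .
\end{equation}
For $q<\tau_a$, the update \eqref{eq:update} reads $x_{q+1}-x_q=-\eta(y_q+g_q)$, so
\begin{equation}\label{eq:lin}
y_{q+1}=Wy_q+(Wg_q-m_q).
\end{equation}
As $\|W\|\le1$, the input has norm at most $2b$. By induction, $\|y_q-W^qv\|\le2qb$ for $q\le\tau_a$.

For $q>\tau_a$, we have $x_q-x_{\tau_a}=(I-A^{q-\tau_a})\hat\Delta$ because $A\one=\one$. The eigenvalues of $A$ lie in $(0,1]$, so
\begin{equation}\label{eq:gap}
\|H(x_q-x_{\tau_a})\|\le\geff\|\hat\Delta\| .
\end{equation}
Summing \eqref{eq:rec} gives $\|y_q-y_{\tau_a}\|\le\geff\|\hat\Delta\|+2(q-\tau_a)b$. In both cases, adding $\|\nabla L(x_q)\|\le b$ completes the proof.
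\end{proof}

\section{Proof of Lemma~\ref{lem:free}}\label{app:free}

\begin{proof}
Run gradient descent with step $\eta$ from $x_0$ on the quadratic $\psi\ge0$ of \eqref{eq:loss}. Its Hessian is $H$, so the successive gradients are $w_q=W^qv$. Step $q$ lowers $\psi$ by exactly $\eta\|w_q\|^2-\frac12\eta^2w_q^THw_q$, which is at least $D_*\|w_q\|^2$ by \eqref{eq:W}. The total decrease is at most $\psi(x_0)=D_*E$. This proves the first claim.

For the second, apply $4t\le\sum_{j\ge0}t^j$, valid for $t\in[0,1]$, to the eigenvalues of $W^2$. For $q\ge1$ this gives $4\|W^qv\|^2\le4\|Wv\|^2\le E$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cycle}}\label{app:cycle}

\begin{proof}
Squaring Proposition~\ref{prop:grad} gives
\[
\|G_q\|^2\le2(2q+1)^2b^2+\begin{cases}2\|W^qv\|^2,&q\le\tau_a,\\4\|W^{\tau_a}v\|^2+4(\geff)^2\|\hat\Delta\|^2,&q>\tau_a.\end{cases}
\]
The second case occurs $\tau_r-1$ times. By Lemma~\ref{lem:free}, the terms containing $v$ sum to at most $2E+(\tau_r-1)E$. Finally, $\sum_{q<\tau_g}(2q+1)^2=\tau_g(4\tau_g^2-1)/3\le\frac43\tau_g^3$.
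\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Inequality \eqref{eq:main} implies \eqref{eq:claim} because $D_*\ge D>0$, $\alpha\ge0$, and $\lambda_N(A)\le\lambda_2(A)$. We prove \eqref{eq:main}, writing $r=\tau_r\ge2$.

\emph{Case $\tau_a\ge2$.} Here $\tau_a^2r\ge2\tau_g$ and $3(\tau_g-1)^2\ge\tau_g^2$, so $\frac83\tau_g^3b^2\le4C_2$. Since $r+1\le2r-1$, Theorem~\ref{thm:cycle} gives the result.

\emph{Case $\tau_a=1$.} Here $C_2=r^3b^2$. The descent lemma \cite[Lemma~1.2.3]{nesterov} states that $f(x+h)\le f(x)+\nabla f(x)^Th+\frac\beta2\|h\|^2$ if $\nabla f$ is $\beta$-Lipschitz. The part of $\tilde L_0$ belonging to cluster $s$ is nonnegative and has a $\Gamma_s$-Lipschitz gradient. Taking $h=-\eta\nabla f(x)$ on each cluster and summing gives
\begin{equation}\label{eq:self}
D_*\|\nabla\tilde L_0(x)\|^2\le\tilde L_0(x)\qquad\text{for all }x.
\end{equation}
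Thus $\|G_0\|^2\le\tilde L_0(x_0)/D_*$. For $1\le q\le r$, equations \eqref{eq:rec} and \eqref{eq:lin} give
\[
G_q=Wv+z_q+H(x_q-x_1),\qquad z_q=Wg_0+\nabla L(x_q)+(u_q-g_0).
\]
We use $\|a+a'\|^2\le\|a\|^2/t+\|a'\|^2/(1-t)$ twice. First take $t=\frac34$ to split off $H(x_q-x_1)$ when $q\ge2$. Then take $t=\frac7{24}$ to separate $Wv$ from $z_q$. With \eqref{eq:gap} and $\|Wv\|^2\le E/4$, we get
\[
\sum_{q=1}^r\|G_q\|^2\le\tfrac27(4r-1)E+4(r-1)(\geff)^2\|\hat\Delta\|^2+\tfrac{24}{17}Z,\qquad Z=\|z_1\|^2+\tfrac43\sum_{q=2}^r\|z_q\|^2 .
\]
Since $\frac27(4r-1)\le2r-2$, it remains to check that $Z\le\frac{17}6r^3b^2$. The $i$-th entry of $u_q-g_0$ has absolute value at most $Bc_q(\rho_i)$, where
\[
c_q(\rho)=1-\rho^q+\sum_{j=1}^{q-1}\rho^j\le q .
\]

If $r\ge3$, then $Z\le\frac43b^2\sum_{q=1}^r(q+2)^2$. The ratio $r^{-3}\sum_{q=1}^r(q+2)^2=\frac13+\frac5{2r}+\frac{37}{6r^2}$ is at most $\frac{50}{27}$, and $\frac43\cdot\frac{50}{27}<\frac{17}6$.

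If $r=2$, then $\rho(1-\rho)\le\frac14$ gives
\[
c_1^2+\tfrac43c_2^2\le(1-\rho)^2+\tfrac43+3\rho(1-\rho)\le\tfrac43+\tfrac98<\tfrac52 .
\]
As $\|z_q\|^2\le6b^2+3\|u_q-g_0\|^2$, we obtain $Z\le(14+\frac{15}2)b^2<\frac{17}6\cdot8b^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

\begin{proof}
Let $J_s$ be the averaging matrix of cluster $s$. For a small $w>0$, set
\[
\eta=w^4,\qquad\gamma=w^{-2},\qquad c=w^2/\sqrt N,\qquad a=w+w^2,\qquad\tilde A_s=aI+(1-a)J_s .
\]
Every device has $\mu_i=0$, $\rho_i=\rho$, and exact gradients, so $\alpha=\alpha_s=0$. Its loss is a Huber function with center $t_i$: it equals $\frac\gamma2(t-t_i)^2$ for $|t-t_i|\le2c$ and continues along its tangents. Then $\gamma_i=\gamma$, $B=2\gamma c$, and
\[
D=\tfrac\eta2\big(1+w-(1+2\tau_a)w^4\big),
\]
whatever the value of $N$. The conditions on $\eta$ hold for small $w$.

\emph{Two devices.} Take one cluster with $t_1=t_2=0$ and $x_0=(-c,c)^T$. Then
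\[
x_1=wx_0,\qquad\eta G_0=(1-w)x_0,\qquad\eta G_1=\big(w(1-w)+\rho w^2\big)x_0,\qquad\tilde L_0(x_0)=\frac{1-w}{2\eta}\|x_0\|^2 .
\]
Measure both sides of \eqref{eq:claim} in units of $\|x_0\|^2/\eta^2$. The term $4C_2$ equals $16\tau_a^4w^4$, so the right side is $\frac{1-w}{1+w}+O(w^4)$. The left side is at least
\[
(1-w)^2+\big(w(1-w)+\rho w^2\big)^2=\frac{1-w}{1+w}+2\rho w^3+O(w^4).
\]
Hence \eqref{eq:claim} fails for small $w$.

\emph{Common initialization.} Fix such a $w$ for $\tau_a=1$. We place many copies of the example in an attracting fixed point $x^*$ of the cycle map $T(x)=A(\tilde Ax-\eta\nabla L(x))$.

Arrange $\ell$ two-device clusters along a path, and let $\delta=(8-4w)c$. Cluster $j$ has center $j\delta$ and state $(j\delta-c,\,j\delta+c)$. Attach a cluster of $m=\lceil w^{-2}\rceil$ identical devices to each end of the path. The left one has state $wc+d$ and center $wc+d-d/w^2$, where $d=(\delta-2wc)/(8m)\le w^2c$. The right one is its mirror image.

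Let $A$ give weight $\frac18$ to each path edge. Let it give weight $\frac1{8m}$ to each edge inside an end cluster, and to the edge from each of its devices to the adjacent end of the path. The diagonal entries of $A$ are at least $\frac34$, so $A$ is positive definite.

The training step moves cluster $j$ to $(j\delta-wc,\,j\delta+wc)$ and the left end cluster to $wc$. Mixing restores all states, since $(\delta-4wc)/8=(1-w)c$. Thus $T(x^*)=x^*$. Both sides of \eqref{eq:claim} are sums over clusters. At $x^*$, each pair contributes a fixed positive multiple of $c^2$ to the left side minus the right side. The end clusters contribute $O(c^2)$, uniformly in $\ell$. So \eqref{eq:claim} fails at $x^*$ for large $\ell$.

Finally, $T(x)-x^*=A(\tilde A-\eta C)(x-x^*)$, where $C$ is the diagonal matrix of secant slopes of the $L_i'$. Each $x_i^*$ is interior to the quadratic part of $L_i$. These slopes therefore lie in $(0,\gamma]$ and stay away from zero on bounded sets. As $\eta\gamma<a$, we have $\|\tilde A-\eta C\|\le1-\eta\min_iC_{ii}$. Hence the orbit of $0$ is bounded and converges to $x^*$. By continuity, \eqref{eq:claim} fails in all sufficiently late cycles.
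\end{proof}

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

\begin{proof}
All examples have constant losses, $\gamma_i=1$, and $\alpha_s=0$.

\emph{(C1).} A sufficiently negative constant loss makes the right side of \eqref{eq:claim} negative.

\emph{(C2).} Take one cluster of two devices with $L_i=0$, $\mu_i=0$, and $x_0=0$. Let the $g_{q,i}$ be independent uniform signs, as produced by the sample losses $\pm t$. Set $\rho_i=\lambda_2(\tilde A)=\rho=1-\eta$, $B=\tau_a^{-2}$, and $\alpha=2/\eta$. This $\alpha$ bounds the variance even if the noise stored in $u_q$ is counted. With $e=(1,-1)^T/\sqrt2$, we have $e^Tx_q=-\eta\sum_{j=1}^qj\rho^{j-1}e^Tg_{q-j}$ for $q\le\tau_a$. So $\Ex\|\hat\Delta\|^2$ stays bounded as $\tau_a\to\infty$.

The expected right side of \eqref{eq:claim}, divided by $\tau_a$, therefore tends to $3/(1-\frac32\eta)$. On the other hand,
\[
\Ex\|G_q\|^2\ge\tfrac12\Ex(\one^Tu_q)^2\longrightarrow\frac{\rho^2}{1-\rho^2},
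\]
which is larger for small $\eta$. The second version in Remark~\ref{rem:variant} fails too. There $\Ex\|G_q\|^2=\Ex(e^Tx_q)^2$ tends to $\eta^2(1+\rho^2)/(1-\rho^2)^3$, which is asymptotic to $1/(4\eta)$ as $\eta\to0$.

\emph{(C3).} Take two clusters of size $2m$ with $\tilde A_s=(I+J_s)/2$, $\eta=\frac14$, $g_q=0$, and $\alpha=0$. Let $A=\frac12I+\frac1{4N}\one\one^T+\frac14P$, where $P$ swaps $m$ devices of the first cluster with $m$ devices of the second. Then $\geff=4$, and the spectral ratio in \eqref{eq:claim} is $3$. If $\tau_aB\sqrt{2m}=3$, then $\Gamma_s=7$, so the stated condition on $\eta$ holds. But $\Gamma=4+3\sqrt2>8$, so $D<0$. A large positive constant loss makes the right side negative.

\emph{(C4).} In the same network, take $L_i=0$ and $B=\tau_a^{-2}N^{-1/2}$. Let $\mu_1=\frac12$, let all other $\mu_i$ vanish, and let $x_0=(1,0,\dots,0)^T$. If $\hat\Delta$ is measured at $x_0$, the right side of \eqref{eq:claim} is bounded by an absolute constant.

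Training is now gradient descent on $\psi$. The second cluster stays at zero, and on the first cluster $\psi$ has the unique minimizer $\one$. So, as $\tau_a\to\infty$, $x_{\tau_a}$ tends to the indicator vector $\chi$ of the first cluster. Every entry of $QA\chi$ is $\pm\frac14$, and the proximal term affects only one entry. Hence $\lim\|G_{\tau_a+1}\|^2\ge(N-1)/16$, which exceeds the right side for large $N$.
\end{proof}

\end{document}
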